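# SLOW CONVERGENCE OF SUCCESSIVE LINEAR PROGRAMMING WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

The algorithm of Fletcher and Sainz de la Maza estimates the active set by linear programming and then takes a Coleman–Conn step. We consider what remains of its superlinear convergence when strict complementarity is dropped, while linear independence and quadratic growth are retained. For iterates near the solution and bounded Hessian approximations, the error in the $l_1$ penalty function is $O(1/k)$. This order is attained on a strongly convex problem with three variables and three linear constraints, although the reduced Hessian is exact and every unit step is accepted. A small change in the radius rule guarantees R-linear convergence.

A second family of convex examples, with one weakly active constraint, shows that the linear rate cannot be improved within a wide class of monotone methods using exact reduced Hessians and basic LP solutions. The radii and step lengths in this class are arbitrary, with two provisos: the radius is not extremely small at infeasible points, and a good damped Newton step is not passed over in favour of the LP step.

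*Key words:* Nonlinear programming, successive linear programming, strict complementarity, rate of convergence, lower bounds, Coleman–Conn method.

## 1. Introduction

This paper is concerned with the speed at which methods based on linear programming (LP) subproblems approach a solution $x^*$ of the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in E,\qquad c_i(x)\le 0,\ i\in I. \tag{1.1}$$

Fletcher and Sainz de la Maza (1989) select a working set by an LP with a trust region bound. They take the step of Coleman and Conn (1982) on that set, and fall back on the LP step if this fails. They prove that a convergent sequence of iterates eventually takes unit steps on the correct active set, and hence converges two-step superlinearly. Their hypotheses include linear independence, second order sufficiency, accurate reduced Hessians and strict complementarity. The last of these is not needed for the quadratic convergence of the local SQP method with exact, Lipschitz continuous Hessians (Bonnans, 1994). We ask what its absence costs when the QP subproblem is replaced by an LP.

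The method has since been developed by Chin and Fletcher (2003), Byrd, Gould, Nocedal and Waltz (2004, 2005) and Hansknecht, Kirches and Manns (2023), whose convergence theory is global. Oberlin and Wright (2006) study when LP subproblems identify the active set, and Byrd and Waltz (2011) seek a better working set by varying the radius parametrically. We know of no earlier lower bound on the asymptotic rate of such methods at a weakly active constraint. The closest results concern other settings. Byrd (1985) and Yuan (1985) show that reduced Hessian methods need not be one-step superlinear, but their examples remain two-step superlinear. Loss of superlinear convergence without strict complementarity is known for certain interior point methods (Monteiro and Wright, 1994; Heinkenschloss, Ulbrich and Ulbrich, 1999).

In Section 2 the algorithm is stated, and the error in the penalty function is shown to be $O(1/k)$ near a solution that is regular in the sense defined below. With a modified radius rule the error decreases R-linearly. In Section 3 an example attains the order $1/k$, so the second order steps can make the algorithm qualitatively slower than plain successive linear programming. In Section 4 we show that the linear rate is best possible for a class of monotone methods, defined by conditions (A)–(C), which leaves the radii and step lengths almost entirely free. Section 5 discusses the limits of these results.

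Throughout, $f$ and the $c_i$ are $C^2$ functions, $g=\nabla f$, and $\|\cdot\|$ is the $l_\infty$ norm. The penalty function and its linearization are

$$\phi(x)=f(x)+P(c(x)),\qquad l(x;\delta)=f(x)+g(x)^{\rm T}\delta+P\big(c(x)+c'(x)\delta\big),$$

where $P(c)=\sum_{i\in E}|c_i|+\sum_{i\in I}\max(c_i,0)$. We write

$$e(x)=\phi(x)-\phi(x^*),\qquad \Delta l(x,\rho)=\phi(x)-\min_{\|\delta\|\le\rho}l(x;\delta).$$

A feasible point $x^*$ is called a *regular solution* if the active constraint gradients are linearly independent there and, for some $\mu>0$,

$$e(x)\ge\mu\|x-x^*\|^2\quad\text{for all } x \text{ near } x^*. \tag{1.2}$$

In our examples $f$ is strongly convex and $g(x^*)=0$, so (1.2) is immediate. We end this section with an error bound. Estimates of a similar kind underlie the linear convergence theorem of Anitescu (2000) for a penalty SQP method.

**Lemma 1.1.** *If $x^*$ is a regular solution, there exist $C_1>0$ and a bounded neighbourhood $N$ of $x^*$ in which (1.2) holds and*

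$$\Delta l(x,\rho)\ge C_1\min\big(e(x),\,\rho\sqrt{e(x)}\big)\quad\text{for all }\rho>0.$$

**Proof.** Inactive constraints play no part for $x$ near $x^*$ and small $\delta$. Complete the active constraint functions by linear functions to obtain a local $C^2$ change of variables $y=y(x)$ with $y(x^*)=0$. In these variables $\phi=\tilde f(y)+\tilde P(y)$, where $\tilde P$ is continuous and positively homogeneous. Put $\ell(y)=\nabla\tilde f(0)^{\rm T}y+\tilde P(y)$ and $H=\nabla^2\tilde f(0)$, so that

$$e=\ell(y)+\tfrac12y^{\rm T}Hy+o(\|y\|^2). \tag{1.3}$$

The step $\delta=-y'(x)^{-1}y$ makes the linearized active constraints zero. Hence

$$\phi(x)-l(x;\delta)=\tilde P(y)+\nabla\tilde f(y)^{\rm T}y=e+\tfrac12y^{\rm T}Hy+o(\|y\|^2). \tag{1.4}$$

Suppose that (1.4) is less than $\frac12e$ along a sequence $y\to0$. On that sequence $0\le e<-y^{\rm T}Hy+o(\|y\|^2)$, and so $\ell(y)=O(\|y\|^2)$ by (1.3). An accumulation point $\hat y$ of $y/\|y\|$ therefore satisfies $\ell(\hat y)=0$ and $\hat y^{\rm T}H\hat y\le0$. Then (1.3) contradicts (1.2) along the ray through $\hat y$.

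Thus (1.4) is at least $\frac12e$ near $x^*$, and convexity of $l$ gives $\Delta l(x,\rho)\ge\frac12e\min(1,\rho/\|\delta\|)$. The lemma follows because $\|\delta\|=O(\|x-x^*\|)=O(\sqrt e)$. □

## 2. General properties

We first recall the algorithm, omitting the superscript $(k)$ where possible. Let $\bar\delta$ solve the LP

$$\text{minimize } l(x;\delta)\quad\text{subject to}\quad\|\delta\|\le\rho, \tag{2.1}$$

with multipliers $\lambda$, and let $\Delta l=\Delta l(x,\rho)$. The *working set* $\mathscr W$ consists of the indices at which $\bar c=c(x)+c'(x)\bar\delta$ vanishes. Let $A$ have columns $\nabla c_i$, $i\in\mathscr W$. Choose $V$ so that $[A:V]$ is nonsingular, and put $[Y:Z]=[A:V]^{-\rm T}$. The *orthogonal factorization* is the case in which $V=Z$ has orthonormal columns. The Coleman–Conn step is $d=h+v$, where

$$h=-ZM^{-1}Z^{\rm T}\nabla(f+\lambda^{\rm T}c)(x),\qquad v=-Yc_{\mathscr W}(x+h). \tag{2.2}$$

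The reduced Hessian is *exact* if $M=Z^{\rm T}\nabla^2(f+\lambda^{\rm T}c)(x)Z$.

A step $\delta$ is assessed by the test

$$\Delta\phi:=\phi(x)-\phi(x+\delta)\ \ge\ T:=\theta\,\Delta l\,\min(\Delta l/b,\,1),\qquad b=\bar\delta^{\rm T}B\bar\delta. \tag{2.3}$$

Here $\theta\in(0,\frac12)$, $B$ is positive semi-definite, and $T=\theta\Delta l$ if $b=0$. With Coleman–Conn steps one takes

$$B=VMV^{\rm T}. \tag{2.4}$$

Let $0<\sigma_1\le\sigma_2<1<\sigma_3$ and $0<\rho^{(1)}\le\rho_{\max}$. The algorithm stops if $\Delta l=0$, and otherwise an iteration is as follows.

**Algorithm (2.5)**

1. Solve (2.1).
2. Try finitely many trial steps, and let $\delta$ be the first that passes (2.3). If there is none, let $\delta=\bar\delta$.
3. If $\Delta\phi<T$, choose the next radius in $[\sigma_1\|\bar\delta\|,\sigma_2\|\bar\delta\|]$. Otherwise keep the radius if $\|\delta\|<\rho$, and choose it in $[\rho,\min(\sigma_3\rho,\rho_{\max})]$ if $\|\delta\|\ge\rho$.
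4. Replace $x$ by $x+\delta$ if $\Delta\phi>0$.

By the *modified radius rule* we mean that the condition $\Delta\phi<T$ in step 3 is replaced by $\Delta\phi<\theta\Delta l$. The radius may then shrink after a step that passes (2.3), as it may in the method of Byrd, Gould, Nocedal and Waltz (2004).

**Theorem 2.1** (Upper bounds). *Let $x^*$ be a regular solution. Let algorithm (2.5), with arbitrary trial steps and bounded matrices $B^{(k)}$, generate an infinite sequence that eventually remains in the neighbourhood $N$ of Lemma 1.1. Then $e(x^{(k)})=O(1/k)$. With the modified radius rule, $e(x^{(k)})$ and $\|x^{(k)}-x^*\|$ converge to zero R-linearly.*

**Proof.** Let $x^{(k)}\in N$ for $k\ge k_0$. The numbers $e^{(k)}=e(x^{(k)})$, $k\ge k_0$, are positive and nonincreasing. There is a constant $L$ such that

$$|\phi(x+\delta)-l(x;\delta)|\le L\|\delta\|^2\quad\text{for }x\in N,\ \|\delta\|\le\rho_{\max}. \tag{2.6}$$

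Call an iteration *reducing* if the first alternative in step 3 is taken. There are two ways in which this can happen. If $\delta=\bar\delta$, then $\Delta\phi<\frac12\Delta l$, and (2.6) gives $\Delta l<2L\|\bar\delta\|^2$. Otherwise the modified rule is in use and $T\le\Delta\phi<\theta\Delta l$, which implies $\Delta l<b$. In both cases $\Delta l=O(\|\bar\delta\|^2)$.

Since $\rho\ge\|\bar\delta\|>0$, Lemma 1.1 now shows that $\|\bar\delta\|/\sqrt e$ is bounded away from zero on reducing iterations. The radius decreases only on these iterations. By induction, and then by Lemma 1.1, there are positive constants such that

$$\rho^{(k)}\ge C_2\sqrt{e^{(k)}},\qquad\Delta l^{(k)}\ge C_3e^{(k)}\qquad(k\ge k_0). \tag{2.7}$$

As $b$ and $e$ are bounded, a non-reducing iteration has $\Delta\phi\ge T\ge C_4e^2$ for some $C_4>0$, and so increases $1/e$ by at least $C_4$. Under the modified rule it multiplies $e$ by at most $1-\theta C_3$.

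Choose $\eta\in(0,1)$ such that $\sigma:=\sigma_3^\eta\sigma_2^{1-\eta}<1$, and consider the $j$ iterations starting at $k_0$. If at least $\eta j$ of them are non-reducing, then $e^{(k_0+j)}\le1/(C_4\eta j)$, and under the modified rule $e^{(k_0+j)}\le(1-\theta C_3)^{\eta j}e^{(k_0)}$. If not, then $\rho^{(k_0+j)}\le\rho_{\max}\sigma^j$, and (2.7) gives $e^{(k_0+j)}=O(\sigma^{2j})$. Together with (1.2), this proves the theorem. □

The two radius rules coincide when $B=0$. Thus plain successive linear programming, with $B=0$ and no trial steps, is R-linearly convergent under the same assumptions.

## 3. Local properties of unit steps

In this section we show that the order $1/k$ is attained by exact Coleman–Conn steps. Let $F(\xi)=\frac32\xi^2+2\xi^3+4\xi^4$, and consider the problem

$$\begin{aligned}&\text{minimize}&&f(x)=F(x_1)+14x_2^2+\tfrac12(x_1+x_3)^2\\&\text{subject to}&&c_1=2x_2-x_1\le0,\quad c_2=-2x_2-x_1\le0,\quad c_3=-x_3\le0.\end{aligned} \tag{3.1}$$

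Since $F''\ge\frac94$, the objective is strongly convex. The point $x^*=0$ is a regular solution, with $\lambda^*=0$ and $\phi(x^*)=0$.

The iterates will alternate between the planes $c_1=0$ and $c_2=0$. The horizontal step $h$ takes no account of the change in gradient caused by the vertical step $v$. The coefficients are chosen so that, to first order, the two steps together merely reverse the sign of $x_2$. The third constraint remains violated, which makes $\phi$ of first order in the error while $T$ is of second order.

**Lemma 3.1** (One iteration). *Let $x=(2t,\pm t,x_3)$, where $t>0$ is sufficiently small and $x_3=-2.8t+O(t^2)$, and let $\rho\ge1$. Use the orthogonal factorization and the exact reduced Hessian. Then (2.1) has a unique solution, with $\mathscr W=\{2\}$ for the upper sign and $\mathscr W=\{1\}$ for the lower. Moreover $T\le5.5t^2$ and*

$$x+d=(2\tau(t),\mp\tau(t),-\omega(t)), \tag{3.2}$$

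*where $\tau$ and $\omega$ are smooth near zero, do not depend on $x_3$, and satisfy*

$$\tau(t)=t-2.16t^2+O(t^3),\qquad\omega(t)=2.8t+O(t^2). \tag{3.3}$$

**Proof.** By symmetry we may take the upper sign. Then $g=(5.2t,\,28t,\,-0.8t)+O(t^2)$. Put $\lambda_2=g_2/2\in(0,1)$. For every $\delta$,

$$\begin{aligned}l(x;\delta)&\ge f+g^{\rm T}\delta+\lambda_2c_2(x+\delta)\\&=f+\lambda_2c_2(x)+(g_1-\lambda_2)\delta_1+g_3\delta_3.\end{aligned}$$

Equality holds precisely when $x+\delta$ is feasible and $c_2(x+\delta)=0$. Both $g_1-\lambda_2=-8.8t+O(t^2)$ and $g_3$ are negative, so the lower bound is least precisely when $\delta_1=\delta_3=\rho$. All these conditions are met by the single vector

$$\bar\delta=(\rho,\,-\tfrac12\rho-2t,\,\rho).$$

It lies in the trust region and gives $\bar c_1<0$ and $\bar c_3<0$. Hence it is the unique solution, and $\mathscr W=\{2\}$.

Because $\phi(x)=f-x_3$, we have

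$$\Delta l=2.8t+9.6\rho t+O(\rho t^2)\le\rho\,(12.4t+O(t^2)).$$

By (2.4), $b$ is the quadratic form of $\nabla^2f(x)$ evaluated at the orthogonal projection of $\bar\delta$ on the plane $c_2=0$. This projection is $\rho(1,-\frac12,1)+O(t)$, so $b=\rho^2(14+O(t))$. Since $12.4^2/28<5.5$, it follows that $T\le\Delta l^2/(2b)\le5.5t^2$ for small $t$.

The step $h$ minimizes the second order Taylor model of $f$ over vectors of the form $(2\eta,-\eta,\zeta)$. This gives $x_3+\zeta=-2t-2\eta$ and

$$\eta=\frac{28t-2F'(2t)}{28+4F''(2t)}=\frac{16t-48t^2-256t^3}{40+96t+768t^2}=0.4t-2.16t^2+O(t^3).$$

The step $v$ projects $x+h=(2t+2\eta,\,t-\eta,\,-2t-2\eta)$ orthogonally on the plane $c_2=0$. The result is (3.2), with $\tau=0.6t+\eta$ and $\omega=2t+2\eta$. □

**Theorem 3.1** (Sublinear convergence). *Apply algorithm (2.5) to (3.1), with any permitted parameters and any $\rho^{(1)}\ge1$. Let the first trial step be the unit Coleman–Conn step, computed with the orthogonal factorization and the exact reduced Hessian. There is an open set of starting points, with $x^*$ in its closure, from which every unit step passes (2.3), the radius never changes, and*

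$$\lim_{k\to\infty}k\,e(x^{(k)})=\lim_{k\to\infty}k\,\|x^{(k)}-x^*\|=\tfrac{35}{27}.$$

**Proof.** Let $X_\pm(t)=(2\tau(t),\pm\tau(t),-\omega(t))$. For small $t>0$, Lemma 3.1 applies at $X_\pm(t)$ with $\tau(t)\in(0,t)$ in place of $t$. The unit step from this point therefore leads to $X_\mp(\tau(t))$, and $T\le5.5t^2$.

The function $\Phi(t)=f(X_\pm(t))+\omega(t)$ is smooth, equals $\phi(X_\pm(t))$ for small $t>0$, and has $\Phi'(0)=2.8$. By (3.3),

$$\Delta\phi=\Phi(t)-\Phi(\tau(t))=6.048t^2+O(t^3)>T.$$

So the step is accepted, and the radius is unchanged because $\|d\|=O(t)<\rho$.

Starting from $X_+(t_1)$ with $t_1$ small, the iterates are thus $X_\pm(t_k)$, where $t_{k+1}=\tau(t_k)$. The $t_k$ decrease to zero and $1/t_{k+1}=1/t_k+2.16+O(t_k)$, so $kt_k\to1/2.16$. Both $\phi(X_\pm(t))$ and $\|X_\pm(t)\|$ equal $2.8t+O(t^2)$, which gives the limit $2.8/2.16=35/27$.

Finally, the inequalities that determine the working set and the acceptance of the step are strict. They therefore persist for the first two iterations from any point near $X_+(t_1)$. The first of these iterations lands on the plane $c_2=0$. Since (3.2) does not involve $x_3$, the second lands exactly on the curve $X_+$, and the preceding argument applies from there. The union of these neighbourhoods over small $t_1$ is the required open set. □

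In this example $\lambda^{(k)}\to\lambda^*$, the multiplier of the trust region bound tends to zero, and $M^{(k)}$ and its inverse are bounded. Strict complementarity is thus the only hypothesis of Theorem 3.2 of Fletcher and Sainz de la Maza (1989) that fails. A line search that begins with the unit step and stops when (2.3) holds produces the same iterates.

## 4. Local properties of line searches

The modified radius rule removes the sublinear behaviour, and one might hope that a better rule, together with a better search, would restore superlinear convergence. We now show that this is not so for a wide class of methods.

Fix $\varepsilon\in(0,0.03]$ and put $\kappa=300/\varepsilon\ge10^4$. At the current point $x$, a method of the class chooses a radius $\rho>0$ and a *basic* solution $\bar\delta$ of (2.1), by which we mean an extreme point of the solution set. It forms $z=x+d$ from (2.2), with any $V$ and the exact reduced Hessian. It then chooses $\alpha,\beta\ge0$ and moves to

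$$x^+=y+\alpha(z-y),\qquad\text{where } y=x+\beta\bar\delta. \tag{4.1}$$

This includes searches along $d$, searches along $\bar\delta$, null steps, and dogleg steps from a Cauchy point of the kind used by Byrd, Gould, Nocedal and Waltz (2004). With $T$ as in (2.3), say that $z$ is *usable* from a point $y'$ if

$$\phi(y'+\alpha'(z-y'))\le\phi(y')-T\quad\text{for every }\alpha'\in[\varepsilon,\tfrac14].$$

The choices are restricted only by the following conditions.

- **(A)** $\phi(x^+)\le\phi(y)\le\phi(x)$.
- **(B)** If $z$ is usable from both $x$ and $y$, then $\beta=0$ or $\alpha\ge\varepsilon$.
- **(C)** If $x$ is infeasible, then $\rho\ge4\kappa^{-2}\|x-x^*\|$.

Condition (B) expresses the role of the LP step as a fallback. The choices may otherwise depend on the whole history and on complete knowledge of the problem.

To define the example, write $x\in\mathbb R^4$ as $x=pa_1+qa_2+ua_3+sa_4$, where

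$$a_1=(1,1,-1,-1),\quad a_2=(1,-1,1,-1),\quad a_3=(1,-1,-1,1),\quad a_4=(1,1,1,1).$$

On the hyperplane $s=0$ we have $\|x\|=|p|+|q|+|u|$, so the trust region there is an octahedron. Put

$$w=\kappa(q-\tfrac12p),\qquad Q(p,u)=\tfrac12p^2+\tfrac12u^2+up^2+(p^2+u^2)^2,$$

and consider the problem

$$\begin{aligned}&\text{minimize}&&f=Q(p,u)+\frac{w^2}{2\kappa}+\frac{s^2}{2}\\&\text{subject to}&&c_1=x_1+x_2+x_3+x_4=0,\qquad c_2=\kappa^2(u+f)\le0.\end{aligned} \tag{4.2}$$

With $R^2=p^2+u^2$, the least eigenvalue of $\nabla^2Q$ is at least $1-3R+4R^2\ge\frac7{16}$. Hence $f$, $c_2$ and $\phi$ are strongly convex. The point $x^*=0$ is a regular solution with $\lambda^*=0$.

The idea is that LP steps never change $u$, and always move away from the linearized boundary of $c_2\le0$. The Newton point $z$ always lies beyond the true boundary. To follow the iterates we use the quantities

$$r=-u/p^2,\qquad\Psi=\tfrac78p+u/p=(\tfrac78-r)p,$$

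and the sets

$$\Omega'=\{x:\ s=0,\ 0<p\le\bar p,\ |w|\le8p,\ c_2\le4f,\ r\le0.76\},$$

$$\Omega=\{x\in\Omega':\ r\le0.75\}.$$

Here $\bar p>0$ is taken sufficiently small. Both $\bar p$ and the constants in order terms depend only on $\kappa$.

Since $f\ge Q\ge\frac12p^2$, the condition $c_2\le4f$ gives $r\ge0.49$. Thus on $\Omega'$ we have $u=O(p^2)$ and

$$f=\tfrac12p^2+\frac{w^2}{2\kappa}+O(p^4),\qquad\tfrac12p^2\le f\le0.51p^2,\qquad p\le\|x\|\le2p. \tag{4.3}$$

Let $m=\partial Q/\partial p=p(1+2u+4p^2+4u^2)$, which lies in $[p,1.01p]$. The partial derivatives of $f$ in the coordinates $(p,q,u)$ are

$$f_p=m-\tfrac12w,\qquad f_q=w,\qquad f_u=O(p^2).$$

As $m=f_p+\frac12f_q$, the number $G=\max(|f_p|,|f_q|)$ satisfies

$$|f_u|<\tfrac23p\le G\le8p. \tag{4.4}$$

**Lemma 4.1** (The subproblem). *Let $x\in\Omega$ and let (C) hold. Then $\mathscr W=\{1\}$ and $\lambda_2=0$. A basic solution is either $-\rho\operatorname{sign}(f_p)a_1$ with $|f_p|=G$, or $-\rho\operatorname{sign}(f_q)a_2$ with $|f_q|=G$. Moreover*

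$$c_2<\kappa^2\rho G,\qquad\Delta l=\rho G+\max(c_2,0),\qquad\tfrac14\kappa\rho^2\le b\le\kappa\rho^2. \tag{4.5}$$

**Proof.** First omit the nonnegative term arising from $c_2$, and minimize $g^{\rm T}\delta+|\sum_i\delta_i|$ over the trust region. If $\sum_i\delta_i\ne0$, some $\delta_i$ has the same sign as this sum. Moving it slightly towards zero improves the objective, because $\|g\|<1$. So the minimizers lie in the octahedron. By (4.4) they form a vertex or an edge, whose extreme points are as stated. Each minimizer has zero $u$-component and $g^{\rm T}\delta=-\rho G$.

At all these minimizers $\bar c_2=c_2-\kappa^2\rho G$, which is negative if $c_2\le0$. If $c_2>0$, then (C), (4.3) and (4.4) give $\kappa^2\rho G\ge\frac83p^2>4f\ge c_2$, so it is again negative. Restoring the omitted term therefore leaves the solution set unchanged. This gives $\mathscr W$, $\lambda_2$ and $\Delta l$.

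Since $\bar\delta$ is in the range of $Z$ and $V^{\rm T}Z=I$, (2.4) gives $b=\bar\delta^{\rm T}\nabla^2f(x)\bar\delta$. The bounds on $b$ follow from $f_{qq}=\kappa$ and $f_{pp}=\frac14\kappa+1+O(p^2)$. □

**Lemma 4.2** (Movement along the LP step). *In the setting of Lemma 4.1, let $y=x+\beta\bar\delta$ with $\beta\ge0$ and $\phi(y)\le\phi(x)$. Then $y\in\Omega'$ and*

$$(1-17/\kappa)\,p(x)\le p(y)\le p(x),\qquad r(x)\le r(y)\le r(x)+0.01,$$

$$\Psi(y)\ge(1-272/\kappa)\,\Psi(x).$$

**Proof.** Along the ray, $u$ and $s$ are constant, so $\phi$ is a strictly increasing function of $f$. Hence $f(y)\le f(x)$, and $c_2-4f=\kappa^2u+(\kappa^2-4)f$ does not increase. If $\bar\delta$ is parallel to $a_2$, then $p$ is unchanged and $|w|$ does not increase, and all the assertions follow.

Otherwise $|m-\frac12w|\ge|w|$. This implies $|w|\le2m$ and $0<f_p\le2m$. So $y=x-ta_1$ with $t=\beta\rho$, and $w(y)=w+\frac12\kappa t$. By convexity of $Q$,

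$$0\ge f(y)-f(x)\ge-tf_p+\tfrac18\kappa t^2.$$

Thus $t\le8f_p/\kappa\le17p/\kappa$, and

$$-2m\le w(y)\le w+4f_p=4m-w\le6m.$$

It follows that $|w(y)|\le8p(y)$. The bounds on $r(y)=rp^2/(p-t)^2$ follow from $\kappa\ge10^4$. Finally, since $\Psi(x)\ge p/8$,

$$\Psi(x)-\Psi(y)=\tfrac78t+\frac{rpt}{p-t}\le2t\le\frac{272}{\kappa}\Psi(x).\qquad\square$$

Next we locate $z$. By Lemma 4.1, $v=0$ and $z$ is the Newton iterate for $f$ on the hyperplane $s=0$. Newton's method is invariant under linear changes of variable, so we may work in $(p,u,w)$. Then $w(z)=0$, and the other two coordinates of $z$ satisfy

$$\nabla^2Q\begin{pmatrix}p_z\\u_z\end{pmatrix}=\nabla^2Q\begin{pmatrix}p\\u\end{pmatrix}-\nabla Q=\begin{pmatrix}2up+8R^2p\\p^2+8R^2u\end{pmatrix}.$$

The diagonal entries of $\nabla^2Q$ are $1+O(p^2)$, and the off-diagonal entries are $2p+O(p^3)$. Therefore

$$p_z=(6-2r)p^3+O(p^5),\qquad u_z=p^2+O(p^4). \tag{4.6}$$

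For every $y$ as in Lemma 4.2, including $y=x$, this gives

$$0\le p_z\le0.01\,p(y),\qquad0.99\,p(y)^2\le u_z\le1.01\,p(y)^2. \tag{4.7}$$

**Lemma 4.3** (Movement towards the Newton point). *Let $y$ be as in Lemma 4.2, and let $y_\alpha=y+\alpha(z-y)$.*

(a) *If $\alpha\ge0$ and $\phi(y_\alpha)\le\phi(y)$, then $y_\alpha\in\Omega'$ and*

$$p(y_\alpha)\le(1-0.99\alpha)\,p(y),\qquad\Psi(y_\alpha)\ge\Psi(y),\qquad r(y_\alpha)\le r(y).$$

(b) *If $r(y)\ge0.74$, then $y$ is feasible, and $\phi(y)-\phi(y_\alpha)\ge0.8\,\alpha\,p(y)^2$ for $0\le\alpha\le\frac14$.*

**Proof.** Unmarked quantities refer to $y$, and the subscript $\alpha$ refers to $y_\alpha$.

(a) We may assume $\alpha>0$. The derivative of $f$ at $y$ along $z-y$ is

$$m(p_z-p)-w^2/\kappa+O(p^4)\ge-1.02p^2.$$

Since $u_z-u\ge1.48p^2$, the derivative of $c_2$ is at least $0.46\kappa^2p^2$. So the convex function $f+c_2$ is strictly increasing along the ray. This function is a lower bound for $\phi$, and it equals $\phi$ at $y$ if $c_2(y)\ge0$. We must therefore have $c_2(y)<0$, and hence $\phi(y)=f(y)\le0.51p^2$.

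If $\alpha\ge\frac12$, then $u_\alpha\ge\frac12(u+u_z)\ge0.1p^2$. This gives $\phi(y_\alpha)\ge0.1\kappa^2p^2$, which is impossible. Thus $\alpha<\frac12$. By (4.7),

$$(1-\alpha)p\le p_\alpha\le(1-0.99\alpha)p.$$

Since $w_\alpha=(1-\alpha)w$, we have $|w_\alpha|\le8p_\alpha$. Also $f(y_\alpha)\ge p^2/8$, so

$$c_2(y_\alpha)\le\phi(y_\alpha)-f(y_\alpha)\le0.385p^2\le4f(y_\alpha).$$

Using $u<0\le p_z$ and $p_\alpha\le p$, we obtain

$$\frac{u_\alpha}{p_\alpha}-\frac up=\frac{\alpha(pu_z-up_z)}{p\,p_\alpha}\ge0.99\,\alpha p\ge\tfrac78(p-p_\alpha).$$

This says that $\Psi(y_\alpha)\ge\Psi(y)$. Since $\Psi=(\frac78-r)p$ is positive and $p$ has not increased, $r$ has not increased either. Hence $y_\alpha\in\Omega'$.

(b) At $y$ we have $u+f\le(-0.74+0.51)p^2<0$. At $y_{1/4}$ we have

$$u_{1/4}\le\left(-\tfrac34(0.74)+\tfrac14(1.01)\right)p^2<-0.30p^2,$$

$$f(y_{1/4})\le\left(\tfrac12(0.7525)^2+18/\kappa\right)p^2+O(p^4)\le0.29p^2.$$

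So both points are feasible, and $\phi(y)-\phi(y_{1/4})\ge0.21p^2$. The assertion follows by convexity of $\phi$. □

We can now prove the second lower bound. Observe that $\Omega$ contains the points with $s=0$, $0<p<\bar p$, $|w|<8p$ and $0.6<r<0.75$. These form a relatively open subset of the feasible region, with $x^*$ in its closure.

**Theorem 4.1** (A linear lower bound). *Let $\varepsilon\in(0,0.03]$ and $\kappa=300/\varepsilon$. Apply to (4.2) any method of the form (4.1) that uses basic LP solutions and exact reduced Hessians and satisfies (A)–(C). If $x^{(1)}\in\Omega$, then the constraint $c_2$ never enters the working set, and*

$$\|x^{(k)}-x^*\|\ \ge\ \tfrac1{16}(1-\varepsilon)^{n_k}\,\|x^{(1)}-x^*\|\quad\text{for all }k,$$

*where $n_k\le k-1$ is the number of earlier iterations with $\beta>0$. In particular the iterates converge neither R-superlinearly nor $j$-step Q-superlinearly for any $j$.*

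**Proof.** Let $x\in\Omega$. By (A) and Lemmas 4.2 and 4.3(a), $x^+\in\Omega'$ and

$$\Psi(x^+)\ge(1-272/\kappa)\Psi(x),\qquad\text{with }\ \Psi(x^+)\ge\Psi(x)\ \text{ if }\beta=0. \tag{4.8}$$

We show that $r(x^+)\le0.75$. If $\beta=0$ or $r(x)<0.74$, then $r(x^+)\le r(y)\le0.75$.

In the remaining case, $\beta>0$ and $r(y)\ge r(x)\ge0.74$. Then $x$ is feasible, and (4.4) and (4.5) give

$$T\le\frac{\Delta l^2}{2b}\le\frac{2G^2}{\kappa}\le\frac{128\,p(x)^2}{\kappa}<0.8\,\varepsilon\,p(y)^2.$$

By Lemma 4.3(b), $z$ is usable from both $x$ and $y$. So (B) gives $\alpha\ge\varepsilon$, and hence $p(x^+)\le(1-297/\kappa)p(x)$. With (4.8), this yields

$$\tfrac78-r(x^+)=\frac{\Psi(x^+)}{p(x^+)}\ge\frac{\Psi(x)}{p(x)}=\tfrac78-r(x).$$

Thus $x^+\in\Omega$ in every case. By induction, Lemma 4.1 and (4.8) apply on every iteration. The bound follows because $272/\kappa<\varepsilon$ and $\frac1{16}\|x\|\le\Psi(x)\le\|x\|$ on $\Omega$. □

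Only the iterations with $\beta>0$ are counted in this bound. Arbitrarily many searches along $d$ may be inserted without affecting it.

It remains to check that the class includes the line search version of algorithm (2.5). Fletcher and Sainz de la Maza propose a search that replaces $h$ by $\alpha h$ in (2.2) and recomputes $v$. Under the conditions of Lemma 4.1 the vertical step vanishes, so its trial steps are simply $\alpha d$.

**Corollary 4.1.** *Apply algorithm (2.5) to (4.2) with either radius rule, basic LP solutions, the orthogonal factorization and exact reduced Hessians. Let $x^{(1)}\in\Omega$, $\rho^{(1)}\ge\|x^{(1)}\|$ and $\sigma_1\ge\varepsilon$. Suppose that the search over $\alpha\ge0$ either minimizes $\phi$ exactly, or tries some $\alpha\in[\varepsilon,\frac14]$ before giving up. Then the conclusions of Theorem 4.1 hold. With the modified radius rule, the convergence is R-linear and no faster.*

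**Proof.** Conditions (A) and (B) follow from steps 2 and 4. We prove by induction that $x\in\Omega$ and

$$\rho\ge\frac{2\sigma_1p}{3\kappa}. \tag{4.9}$$

This holds initially, and it implies (C) because $\sigma_1\ge300/\kappa$ and $\|x\|\le2p$. The next iterate therefore lies in $\Omega$, and $p$ does not increase.

Suppose that $\rho\le G/\kappa$. Then $\Delta l\ge b$ by (4.5), so $T=\theta\Delta l$ and the two radius rules agree. The LP step reduces $f$ by at least $\rho G-\frac12\kappa\rho^2\ge\frac12\rho G$. It thus reduces $c_2$ by at least $\frac12\kappa^2\rho G$, which by (4.5) at least halves $\max(c_2,0)$. So the LP step has $\Delta\phi\ge\frac12\Delta l$, and the radius is not reduced, whichever step is taken.

A reduction therefore requires $\|\bar\delta\|=\rho>G/\kappa$, and leaves a radius greater than $\sigma_1G/\kappa$. By (4.4) this preserves (4.9). The last assertion follows from Theorem 2.1, since $\Omega\subset N$ for small $\bar p$. □

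## 5. Conclusions

At a regular solution without strict complementarity, the worst case order of the penalty function error in algorithm (2.5), with bounded $B^{(k)}$, is exactly $1/k$. A change of radius rule improves this to a linear rate, and no choice of radii and step lengths satisfying (A)–(C) can guarantee more.

The two lower bounds have different causes. The first comes from using only the reduced Hessian, together with the weakness of (2.3) when the LP step is long. In the second the vertical step is zero, so $d$ is also the full Newton step on the working set. The difficulty there lies in the working set, which is the same for every radius allowed by (C). A parametric solution of (2.1) over these radii finds no better one.

An LP centred at the Newton point does break the second bound. Let $x\in\Omega$ and $\rho'=\|d\|^{3/2}$. By (4.3) and (4.6), $\|z-x^*\|\le\rho'$ for small $p$. If $\delta'$ minimizes $l(z;\delta)$ subject to $\|\delta\|\le\rho'$, then (2.6) gives

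$$\phi(z+\delta')\le l(z;x^*-z)+L\rho'^2\le\phi(x^*)+2L\rho'^2.$$

Hence $e(z+\delta')=O(e(x)^{3/2})$. This correction plays the part of the projections used for linear constraints by Lin and Moré (1999) and for bounds by Heinkenschloss, Ulbrich and Ulbrich (1999). We have not developed a general convergence theory for it.

Both examples are worst case constructions. The first relies on an exact balance of coefficients, and the second on the alignment of a constraint with the trust region and on a large value of $\kappa$. The lower bounds are proved for exact reduced Hessians. They make no claim about quasi-Newton updates, about filter or nonmonotone acceptance rules, or about methods that impose a second trust region on the Newton step.
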